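\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}

\def\ba{{\mathbf a}} \def\bb{{\mathbf b}} \def\be{{\mathbf e}}
\def\bu{{\mathbf u}} \def\bv{{\mathbf v}} \def\bw{{\mathbf w}}
\def\bx{{\mathbf x}} \def\by{{\mathbf y}} \def\bz{{\mathbf z}}
\def\bB{{\mathbf B}} \def\bI{{\mathbf I}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\scrZ}{\mathcal{Z}}
\newcommand{\scrG}{\mathcal{G}}

\title{A Direct Proof of the Wasserstein Relaxations for\\
Multivariate Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Chen and Paschalidis, which relaxes
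Wasserstein {\em Distributionally Robust Optimization (DRO)} for {\em
Multivariate Linear Regression (MLR)} and {\em Multiclass Logistic Regression
(MLG)} to norm-regularized learning. Each model takes one chain of
inequalities, based on H\"older's inequality. No duality theorem, convex
conjugate, derivative or limit is used. For MLG the argument also makes the
required label cost explicit, shows that the first term of both original
regularizers can be deleted, and gives the smallest possible penalty.
Separately, we verify the accompanying out-of-sample bound for the $\ell_2$
metric and disprove it for the $\ell_r$ metric with $r<2$ or $r$ large.
\end{abstract}

\section{Introduction}\label{s1}
We revisit two learning problems with a vector-valued target, {\em Multivariate
Linear Regression (MLR)} and {\em Multiclass Logistic Regression (MLG)}, in the
setting of {\em Distributionally Robust Optimization (DRO)}. A coefficient
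matrix is judged by its largest expected loss over a Wasserstein ball around the
training data. The main result of Chen and Paschalidis \cite{cp20} is that this
quantity is at most the training loss plus an explicit matrix norm penalty. The
result comes in two halves, their Theorem~2.1 for MLR and their Theorem~2.2 for
MLG, each with two choices of penalty. We prove all four bounds.

For a scalar target, the link between Wasserstein robustness and regularization
is well understood; see \cite{cp18,bkm} for regression, \cite{smk} for binary
logistic regression, and \cite{mk,skm,gck} for general losses. Most derivations
go through a dual problem, although \cite{clt} shows that this can often be
avoided. Vector targets are treated in \cite{hk} for the absolute deviation loss
and in \cite{irg,hig} for the multiclass hinge loss.

We know of two routes to the bounds of \cite{cp20}. The original one, also
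presented in \cite[Chapter~6]{book}, estimates the growth rate of the loss. It
uses a separate matrix inequality for each penalty and, for MLG, splits the loss
into a bilinear part and a log-sum-exp part, the latter handled by the mean
value theorem. The later route of \cite{chp}, for MLG only, dualizes an
infinite-dimensional linear program, finds the domain of a convex conjugate, and
sends the label cost to infinity.

Our simplification for MLG is to \textbf{leave the loss in one piece}. The
log-loss is the logarithm of a sum of exponentials of score differences. When a
training sample is moved, and possibly relabeled, each exponent grows by at most
a fixed multiple of the transport cost, and therefore so does the loss. The
multiple is the diameter of the set of class weight vectors, which lies below
both penalties of \cite{cp20} by the triangle inequality. For MLR the earlier
proof is already short and our saving is modest: its two matrix inequalities
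become the two extreme cases of a single one.

Several ingredients are borrowed. Integrating a pointwise bound against a
coupling is the easy half of Kantorovich--Rubinstein duality. That the bound is
needed only at the training samples is the weak Lipschitz property of Chu, Lin
and Toh \cite[Theorem~3.1(b)]{clt}. Writing the log-loss through score
differences is standard; see, e.g., \cite{ldnc}. The diameter occurs in an
equivalent form inside the proof in \cite{chp}, and explicitly for the hinge
loss in \cite[Proposition~1]{hig}. What we add is the termwise comparison that
handles predictors and labels together, and the sharp finite threshold on the
label cost that it produces.

Section~\ref{s2} states the relaxations, and Section~\ref{s3} examines the
out-of-sample bound of \cite{cp20}. Section~\ref{s4} compares the proofs and
Section~\ref{s5} concludes. All proofs are in the Supplementary at the end of
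the paper. Section~\ref{a1} alone is the complete proof of the main result.

\paragraph{Notational convention.} Vectors and matrices are set in bold, a prime
marks a transpose, $|\bu|$ is the vector of absolute values of $\bu$, and
$\be_k$ is the $k$th unit vector. Throughout, $r,s\in[1,\infty]$ and
$1/r+1/s=1$; a norm with an infinite exponent is a maximum. We write $d$ for the
transport cost, which \cite{cp20} calls $s(\cdot,\cdot)$.

\section{Formulations}\label{s2}
Both models start from samples $\bz_i=(\bx_i,\by_i)$, $i=1,\ldots,N$, in a set
$\scrZ\subseteq\R^p\times\R^K$, with empirical distribution
$\hat{\mathbb P}_N$. Given a metric $d$ and a radius $\epsilon>0$, let
\[
\Omega\triangleq\{\Q: W_1(\Q,\hat{\mathbb P}_N)\le\epsilon\},\qquad
W_1(\Q,\hat{\mathbb P}_N)\triangleq\min_{\Pi}\ \E^{\Pi}[d(\bz,\hat\bz)],
\]
where $\Q$ ranges over distributions on $\scrZ$, and $\Pi$ over joint laws of
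$(\bz,\hat\bz)$ with marginals $\Q$ and $\hat{\mathbb P}_N$. For a coefficient
matrix $\bB=[\bw_1\cdots\bw_K]\in\R^{p\times K}$ with loss $h_{\bB}$, put
\[
J_\epsilon(\bB)\triangleq\sup_{\Q\in\Omega}\E^{\Q}[h_{\bB}(\bz)],\qquad
\hat J(\bB)\triangleq\frac1N\sum_{i=1}^N h_{\bB}(\bz_i).
\]
The DRO problem is $\inf_{\bB}J_\epsilon(\bB)$, and to relax it means to replace
$J_\epsilon$ by an upper bound. Our bounds hold for each $\bB$, hence also after
minimizing over any set of matrices.

\subsection{Multivariate Linear Regression}
Here $d(\bz,\hat\bz)=\|\bz-\hat\bz\|_r$ and $h_{\bB}(\bx,\by)=l(\by-\bB'\bx)$,
where $l$ is $L$-Lipschitz with respect to $\|\cdot\|_r$ and need not be convex.
The residual is $\tilde\bB\bz$, with $\tilde\bB\triangleq[-\bB',\ \bI_K]$. Let
$\bb_1',\ldots,\bb_K'$ be the rows of $\tilde\bB$, and for a group of responses
$\scrG\subseteq\{1,\ldots,K\}$ let
$\bv_{\scrG}\triangleq\sum_{k\in\scrG}|\bb_k|$.

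\begin{thm}\label{mlr}
For every $\bB$ and every partition $\scrG_1,\ldots,\scrG_n$ of
$\{1,\ldots,K\}$,
\[
J_\epsilon(\bB)\le\hat J(\bB)+\epsilon L\,
\big\|\big(\|\bv_{\scrG_1}\|_s,\ldots,\|\bv_{\scrG_n}\|_s\big)\big\|_r .
\]
In particular, the partitions into $K$ groups and into one group give
\begin{align}
J_\epsilon(\bB)&\le\hat J(\bB)+\epsilon L
\Big(\sum_{k=1}^K\|\bb_k\|_s^r\Big)^{1/r},\label{mlrsr}\\
J_\epsilon(\bB)&\le\hat J(\bB)+\epsilon L\|\bv\|_s,\qquad
\bv\triangleq\Big(\sum_k|B_{1k}|,\ldots,\sum_k|B_{pk}|,1,\ldots,1\Big).
\label{mlr1s}
\end{align}
\end{thm}

Bounds (\ref{mlrsr}) and (\ref{mlr1s}) are the MLR-SR and MLR-1S relaxations of
\cite[Theorem~2.1]{cp20}. When $K=1$ and $\bB=\bbeta$ there is only one
partition, and the penalty is $\epsilon L\|(-\bbeta,1)\|_s$, as in \cite{cp18}.

\subsection{A Geometric Perspective on the Regularizer}
The penalties of \cite{cp20} are expressed through the following norm.

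\begin{defi}[$L_{a,b}$ Matrix Norm]
For $a,b\in[1,\infty]$, $\|\mathbf A\|_{a,b}$ is the $\ell_b$ norm of the vector
that lists the $\ell_a$ norms of the columns of $\mathbf A$.
\end{defi}

Thus (\ref{mlrsr}) and (\ref{mlr1s}) involve $\|\tilde\bB'\|_{s,r}$ and
$\|\tilde\bB\|_{1,s}$. A classifier, however, does not change when one vector is
added to all columns of $\bB$. It is easier to work with a quantity that shares
this invariance.

\begin{defi}[Column Diameter]
$\Delta(\bB)\triangleq\max_{j,k}\|\bw_j-\bw_k\|_s$.
\end{defi}

The triangle inequality, applied to a pair $j\ne k$, gives the only matrix
estimate we need for MLG:
\begin{equation}\label{diam}
\Delta(\bB)\le\sum_{k=1}^K\|\bw_k\|_s=\|\bB\|_{s,1}.
\end{equation}

\subsection{Multiclass Logistic Regression}
Now $K\ge2$, the label $\by$ lies in $\{\be_1,\ldots,\be_K\}$, and the loss is
$\log\mathbf 1'e^{\bB'\bx}-\by'\bB'\bx$, that is,
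\begin{equation}\label{loss}
h_{\bB}(\bx,\be_k)=\log\sum_{j=1}^K e^{(\bw_j-\bw_k)'\bx}.
\end{equation}
The cost is $d(\bz,\hat\bz)=\|\bx-\hat\bx\|_r+M\,d_{\by}(\by,\hat\by)$, with
$d_{\by}$ any metric on the labels. In \cite{cp20} the constant $M>0$ is taken to
be very large but is not quantified. The following is enough.

\begin{ass}\label{M}
$M\,d_{\by}(\be_k,\by_i)\ge\|\bx_i\|_r$ for every sample $i$ and every label
$\be_k\neq\by_i$.
\end{ass}

For any dataset this holds for all sufficiently large $M$, and the threshold
does not depend on $\bB$ or $\epsilon$. For the $0/1$ label metric it reads
$M\ge\max_i\|\bx_i\|_r$. The set $\scrZ$ may be unbounded.

\begin{thm}\label{mlg}
Under Assumption~\ref{M}, for every $\bB$,
\begin{equation}\label{main}
J_\epsilon(\bB)\le\hat J(\bB)+\epsilon\,\Delta(\bB).
\end{equation}
In particular,
\begin{align}
J_\epsilon(\bB)&\le\hat J(\bB)+\epsilon
\big(K^{1/s}\|\bB\|_{s,r}+\|\bB\|_{s,1}\big),\label{mlgsr}\\
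J_\epsilon(\bB)&\le\hat J(\bB)+\epsilon
\big(K^{1/s}\|\bB'\|_{1,s}+\|\bB\|_{s,1}\big).\label{mlg1s}
\end{align}
\end{thm}

Bounds (\ref{mlgsr}) and (\ref{mlg1s}) are the MLG-SR and MLG-1S relaxations of
\cite[Theorem~2.2]{cp20}. By (\ref{diam}), they stay true without the terms that
contain $K^{1/s}$. Since $\bw_j-\bw_k=\bB(\be_j-\be_k)$, we also have
$\Delta(\bB)\le2^{1/s}\|\bB\|_s$ for the induced $\ell_s$ norm, so (\ref{main})
yields the penalty of \cite{chp} as an upper bound too. For $K=2$ and
$\bB=[\bbeta,\mathbf 0]$, the penalty in (\ref{main}) is $\epsilon\|\bbeta\|_s$,
which is that of \cite{smk} with an infinite label cost.

The next result is not needed for the relaxations. It shows that the short
argument loses nothing.

\begin{thm}\label{sharp}
Let $\scrZ=\R^p\times\{\be_1,\ldots,\be_K\}$. Then
$J_\epsilon(\bB)=\hat J(\bB)+\epsilon\Delta(\bB)$ for all $\bB$ and all
$\epsilon>0$ if and only if Assumption~\ref{M} holds. Moreover, if
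$(K^{1/s}+1)M\,d_{\by}(\be_k,\by_i)<\|\bx_i\|_r$ for some $i$ and
$\be_k\ne\by_i$, then (\ref{mlgsr}) and (\ref{mlg1s}) fail for some $\bB$ and
$\epsilon$.
\end{thm}

Hence the original bounds also require $M$ to be large relative to the samples.

\section{Performance Guarantees for MLG}\label{s3}
The remaining theorem in the body of \cite{cp20}, Theorem~3.1, is an
out-of-sample bound that is logically independent of the relaxations. It cannot
be reproved for every $r$, because it is false in that generality. Let
$\rho(\bB)$ be the regularizer multiplying $\epsilon$ in either (\ref{mlgsr}) or
(\ref{mlg1s}), and let the samples be i.i.d. The hypotheses are as follows, for
constants $R$ and $C$.

\begin{ass}\label{R}
$\|\bx\|_r\le R$ almost surely.
\end{ass}

\begin{ass}\label{C}
The minimization is over matrices with $\rho(\bB)\le C$.
\end{ass}

With $A\triangleq RC+\log K$, the claim is that for every $0<\delta<1$, with
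probability at least $1-\delta$, a minimizer $\hat\bB$ of $\hat J+\epsilon\rho$
satisfies
\begin{equation}\label{gen}
\E[h_{\hat\bB}(\bx,\by)]\le\hat J(\hat\bB)+
\frac{A}{\sqrt N}\Big(2+\sqrt{8\log(2/\delta)}\Big),
\end{equation}
where the expectation is over a fresh sample.

\begin{thm}\label{out}
For either regularizer, the claim is true when $r=2$. It is false for every
$r\in[1,2)$ and for all sufficiently large $r$, including $r=\infty$.
\end{thm}

\noindent\textbf{Remark:} The experiments in \cite{cp20} use $r=2$. In our
counterexamples the constraint in Assumption~\ref{C} is never active, so they
also apply if it is read as a bound on the unconstrained minimizer. They exploit
the known dimension dependence of the complexity of non-Euclidean linear
classes; see, e.g., \cite{nts}. We leave the other values of $r>2$ undecided.

\section{Comparison with Earlier Proofs}\label{s4}
Table~\ref{tab} lists what each proof of the MLG relaxation uses.\footnote{The
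supplement of \cite{cp20} was not available to us. Our account of the growth rate
proofs rests on the description in \cite{cp20}, on our recollection of
\cite[Chapter~6]{book}, and on the supplement of \cite{chp}, where the splitting
and the mean value estimate also appear.}

\begin{table}[h]
\centering\small
\caption{Ingredients of three proofs of the MLG relaxation.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
 & Growth rate \cite{cp20,book} & Duality \cite{chp} & Section~\ref{a1}\\
\midrule
Worst case & growth rate bound & infinite-dimensional dual & one integration\\
Log-sum-exp & gradient, mean value theorem & convex conjugate & monotonicity\\
Labels & separate bilinear estimate & limit $M\to\infty$ & same line as predictors\\
Matrix norms & one inequality per penalty & maximum over a simplex & triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

A global Lipschitz estimate is not available as a shortcut. Changing the label at
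$\bx$ from $\be_m$ to $\be_k$ has a fixed cost but changes the loss by
$(\bw_m-\bw_k)'\bx$, which is unbounded on $\R^p$ unless the two columns agree.
Our comparison charges the label change at the training point $\bx_i$, where it is
bounded. The framework of \cite{clt} permits such estimates but leaves them to be
verified for each loss, and the classification examples listed there are binary
with an infinite label cost.

\section{Conclusions}\label{s5}
All four relaxations of \cite{cp20} follow from comparing the loss at an
arbitrary point with the loss at a training sample, and averaging. For MLR the two
penalties correspond to the finest and the coarsest grouping of the responses. For
MLG, comparing exponents term by term removes the need for calculus and duality,
and gives the exact penalty at an explicit finite label cost.

\begin{thebibliography}{99}\small
\bibitem{cp20} R. Chen and I. Ch. Paschalidis. Robustified multivariate
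regression and classification using distributionally robust optimization under
the Wasserstein metric. arXiv:2006.06090, 2020.
\bibitem{cp18} R. Chen and I. Ch. Paschalidis. A robust learning algorithm for
regression models using distributionally robust optimization under the
Wasserstein metric. arXiv:1706.02412, 2017.
\bibitem{bkm} J. Blanchet, Y. Kang, and K. Murthy. Robust Wasserstein profile
inference and applications to machine learning. arXiv:1610.05627, 2016.
\bibitem{smk} S. Shafieezadeh-Abadeh, P. Mohajerin Esfahani, and D. Kuhn.
Distributionally robust logistic regression. {\em NeurIPS}, 2015.
\bibitem{mk} P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally
robust optimization using the Wasserstein metric: performance guarantees and
tractable reformulations. {\em Mathematical Programming}, 171, 2018.
\bibitem{skm} S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani.
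Regularization via mass transportation. {\em JMLR}, 20, 2019.
\bibitem{gck} R. Gao, X. Chen, and A. J. Kleywegt. Wasserstein distributionally
robust optimization and variation regularization. arXiv:1712.06050, 2017.
\bibitem{clt} H. T. M. Chu, M. Lin, and K.-C. Toh. Wasserstein distributionally
robust optimization and its tractable regularization formulations.
arXiv:2402.03942, 2024.
\bibitem{hk} G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of
two-stage distributionally robust linear programs over Wasserstein balls.
arXiv:1609.07505, 2016.
\bibitem{irg} M. Ibrahim, H. Rozas, and N. Gebraeel. Wasserstein distributionally
robust multiclass support vector machine. arXiv:2409.08409, 2024.
\bibitem{hig} A. P. Hernandez, M. Ibrahim, and N. Gebraeel. Private and
distributionally robust federated multiclass classification. arXiv:2610.13631,
2026.
\bibitem{book} R. Chen and I. Ch. Paschalidis. Distributionally robust learning.
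{\em Foundations and Trends in Optimization}, 4, 2020. arXiv:2108.08993.
\bibitem{chp} R. Chen, B. Hao, and I. Ch. Paschalidis. Distributionally robust
multiclass classification and applications in deep image classifiers. {\em
ICASSP}, 2023. arXiv:2109.12772.
\bibitem{ldnc} B. C. Le, T. V. Dao, B. T. Nguyen, and H. T. M. Chu. Wasserstein
robust classification error: surrogate loss misalignment and distributional
attacks. arXiv:2510.10000, 2025.
\bibitem{nts} B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity
control in neural networks. arXiv:1503.00036, 2015.
\bibitem{mrt} M. Mohri, A. Rostamizadeh, and A. Talwalkar. {\em Foundations of
Machine Learning}, second edition. MIT Press, 2018.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher
complexities. {\em ALT}, 2016. Cited as numbered in arXiv:1605.00251.
\end{thebibliography}

\appendix
\section{Supplementary}

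\subsection{Proof of Theorems \ref{mlr} and \ref{mlg}}\label{a1}
Fix $\bB$. It suffices to find $\lambda\ge0$ such that
\begin{equation}\label{point}
h_{\bB}(\bz)\le h_{\bB}(\bz_i)+\lambda\,d(\bz,\bz_i)
\qquad\text{for all }\bz\in\scrZ\text{ and all }i.
\end{equation}
Indeed, each $\Q\in\Omega$ has a coupling with $\hat{\mathbb P}_N$ of expected
cost at most $\epsilon$, and integrating (\ref{point}) against it gives
$\E^{\Q}[h_{\bB}]\le\hat J(\bB)+\epsilon\lambda$.

\paragraph{Regression.} Let $\bu=\bz-\bz_i$. Replacing a group of coordinates by
the sum of their absolute values cannot decrease an $\ell_r$ norm, and
$\sum_{k\in\scrG}|\bb_k'\bu|\le\bv_{\scrG}'|\bu|$. So, with H\"older's inequality
in the last step,
\[
h_{\bB}(\bz)-h_{\bB}(\bz_i)\le L\|\tilde\bB\bu\|_r
\le L\big\|\big(\bv_{\scrG_g}'|\bu|\big)_{g=1}^n\big\|_r
\le L\big\|\big(\|\bv_{\scrG_g}\|_s\big)_{g=1}^n\big\|_r\,\|\bu\|_r .
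\]
This is (\ref{point}) with the constant claimed in Theorem~\ref{mlr}. \qed

\paragraph{Classification.} Let $\bz=(\bx,\be_k)$ and $\bz_i=(\bx_i,\be_m)$. The
$j$th exponents in (\ref{loss}) at these two points differ by
\begin{align*}
(\bw_j-\bw_k)'\bx-(\bw_j-\bw_m)'\bx_i
&=(\bw_j-\bw_k)'(\bx-\bx_i)+(\bw_m-\bw_k)'\bx_i\\
&\le\Delta(\bB)\big(\|\bx-\bx_i\|_r+M\,d_{\by}(\be_k,\be_m)\big)
=\Delta(\bB)\,d(\bz,\bz_i).
\end{align*}
Here we used H\"older's inequality and, if $k\ne m$, Assumption~\ref{M}; if $k=m$
the second term is zero. Exponentiating, summing over $j$ and taking logarithms
gives (\ref{point}) with $\lambda=\Delta(\bB)$. This proves (\ref{main}), and
(\ref{mlgsr}) and (\ref{mlg1s}) follow from (\ref{diam}). \qed

\subsection{Proof of Theorem \ref{sharp}}
For the lower bound we use the familiar device of moving a small mass far away
\cite{mk,gck}. Choose $j,k$ and $\bu$ with $\|\bu\|_r=1$ and
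$(\bw_j-\bw_k)'\bu=\Delta(\bB)$. By (\ref{loss}), the loss at $(t\bu,\be_k)$ is
at least $t\Delta(\bB)$. The distance of this point from $\bz_1$ is $d_t=t+O(1)$
as $t\to\infty$. For large $t$ we can move mass $\epsilon/d_t\le1/N$ from $\bz_1$
to it, and the resulting distribution lies in $\Omega$. Hence
\[
J_\epsilon(\bB)-\hat J(\bB)\ge
\epsilon\,\frac{t\Delta(\bB)-h_{\bB}(\bz_1)}{d_t}\longrightarrow
\epsilon\Delta(\bB).
\]
Under Assumption~\ref{M}, Theorem~\ref{mlg} then gives equality.

Conversely, suppose that $\by_i=\be_m$, $k\ne m$, and
$c\triangleq M\,d_{\by}(\be_k,\be_m)<\|\bx_i\|_r$. Choose $\bw_m$ with
$\|\bw_m\|_s=1$ and $\bw_m'\bx_i=\|\bx_i\|_r$, and set the other columns to zero.
Then $\Delta(\bB)=1$, and the regularizers in (\ref{mlgsr}) and (\ref{mlg1s})
both equal $K^{1/s}+1$. Take $\epsilon=c/N$. Relabeling sample $i$ as $\be_k$
costs $\epsilon$ and raises the average loss by
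$\|\bx_i\|_r/N=\epsilon\|\bx_i\|_r/c$. This exceeds $\epsilon\Delta(\bB)$, and it
exceeds $\epsilon(K^{1/s}+1)$ when $(K^{1/s}+1)c<\|\bx_i\|_r$. \qed

\subsection{Proof of Theorem \ref{out}}
\paragraph{The case $r=2$.} We use two published results, in which $\sigma_i$ and
$\sigma_{ik}$ are independent uniform signs.
\begin{enumerate}
\item[(i)] \cite[Theorem~3.3]{mrt} For a class of functions $h$ with values in
$[0,A]$, with probability at least $1-\delta$ every $h$ in the class satisfies
\[
\E[h]\le\frac1N\sum_i h(\bz_i)+2\mathfrak R+A\sqrt{\frac{\log(1/\delta)}{2N}},
\qquad \mathfrak R\triangleq\frac1N\,\E\sup_h\sum_i\sigma_ih(\bz_i).
\]
\item[(ii)] \cite[Corollary~4]{maurer} If $\phi_1,\ldots,\phi_N:\R^K\to\R$ are
$\Lambda$-Lipschitz for $\|\cdot\|_2$, then for fixed points $\bx_i$ and any
class of $\R^K$-valued functions $f$,
\[
\E\sup_f\sum_i\sigma_i\phi_i(f(\bx_i))\le
\sqrt2\,\Lambda\,\E\sup_f\sum_{i,k}\sigma_{ik}f_k(\bx_i).
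\]
\end{enumerate}
Consider the class $\{h_{\bB}:\rho(\bB)\le C\}$. By (\ref{diam}) and
(\ref{loss}), its values lie in $[0,A]$ when $\|\bx\|_2\le R$. Since
$\|\bB\|_{2,2}\le\|\bB'\|_{1,2}$, either regularizer gives
$\|\bB\|_{2,2}\le C/\sqrt K$. The map $\ba\mapsto\log\sum_je^{a_j-a_m}$ is
$\sqrt2$-Lipschitz, because each exponent is. Now (ii), followed by the
Cauchy--Schwarz and Jensen inequalities as in \cite[Section~4.2]{maurer}, gives
\[
N\mathfrak R\le2\,\E\sup_{\bB}\sum_k\bw_k'\sum_i\sigma_{ik}\bx_i
\le\frac{2C}{\sqrt K}\Big(\sum_k\E\Big\|\sum_i\sigma_{ik}\bx_i\Big\|_2^2\Big)^{1/2}
\le2CR\sqrt N .
\]
With $t=\log(1/\delta)$, (i) therefore bounds
$\E[h_{\hat\bB}]-\hat J(\hat\bB)$ by $A(4+\sqrt{t/2})/\sqrt N$. This implies
(\ref{gen}), since
\[
\big(2+\sqrt{t/2}\big)^2\le5+5t/2\le8\log2+8t=8\log(2/\delta).
\]

\paragraph{Counterexamples.} Let $K=2$, with the label uniform and independent of
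$\bx$. Then $\E[h_{\bB}]\ge\log2$ for every $\bB$, because
$-\frac12\log(q(1-q))\ge\log 2$ for $0<q<1$. Put $\tau_i=1$ if $\by_i=\be_1$ and
$\tau_i=-1$ otherwise. In each of the following designs $\|\bx\|_r\le R\triangleq2$,
and with probability greater than $1/2$ there is a $\bw$ with $\bw'\bx_i=\tau_i$
for all $i$ and $\|\bw\|_s=a$.
\begin{itemize}
\item For $r<2$, let $a=N^{1/s}$ and let $\bx$ be uniform on the coordinate unit
vectors of $\R^p$, with $p=N^2$. The $\bx_i$ are distinct with probability at
least $1-\binom N2/p>1/2$, and then $\bw=\sum_i\tau_i\bx_i$ works.
\item For $N\le r\le\infty$, let $a=1$ and let $\bx$ be uniform on $\{-1,1\}^p$,
with $p=2^N$. With probability $1-(1-2^{-N})^p>1/2$, some coordinate $j$ has
$x_{ij}=\tau_i$ for all $i$, and then the $j$th unit vector works.
\end{itemize}
Set $\epsilon=1/(30a)$ and $C=21a$. Unconstrained minimizers of
$\hat J+\epsilon\rho$ exist, as $\hat J\ge0$ is continuous and $\rho$ is a norm.
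Comparison with $\bB=\mathbf 0$ shows that they satisfy
$\rho(\hat\bB)\le30a\log2<C$, so Assumption~\ref{C} does not change them. On the
event above, $\rho([\bw,\mathbf 0])=(2^{1/s}+1)a\le3a$, and comparison with
$[\bw,\mathbf 0]$ gives
\[
\hat J(\hat\bB)\le\log(1+e^{-1})+0.1<0.42 .
\]
Thus $\E[h_{\hat\bB}]-\hat J(\hat\bB)>0.27$ with probability greater than $1/2$.
For $\delta=1/4$, however, (\ref{gen}) would bound this gap by an absolute
constant times $a/\sqrt N$ with probability at least $3/4$. In the first design
$s>2$, so $a/\sqrt N\to0$ and the claim fails for large $N$. In the second it
fails for one sufficiently large $N$ and every $r\ge N$. \qed

\end{document}
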